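# Training-Conditional Coverage under Covariate Shift by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pournaderi and Xiang proved that, when the likelihood ratio of a covariate shift is bounded, weighted split conformal prediction has close to nominal coverage for all but an exponentially small fraction of calibration sets. Their proof uses empirical process theory. A later proof by Pournaderi applies Hoeffding's or Bernstein's inequality at a population quantile. We give a proof that uses no concentration inequality and no population quantile: we multiply the rank count behind marginal coverage by one indicator and take expectations. This gives the original theorem without its unspecified constant and with a better dependence on the likelihood ratio. The companion theorems for jackknife+ and full conformal prediction follow. For inflated versions of these two methods, the same count gives a dimension-free root-$n$ bound under uniform stability alone.

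## 1 Introduction

Given data $\mathbf D_n=(Z_1,\dots,Z_n)$ with $Z_i=(X_i,Y_i)$ and a level $\alpha\in(0,1)$, conformal prediction (Vovk et al., 2005) returns a set $\hat C_\alpha(X_{\rm test})$ meant to contain the response of a new point. The error rate faced by a user who keeps one dataset is
$$P_e(\mathbf D_n):=\mathbb P\big(Y_{\rm test}\notin\hat C_\alpha(X_{\rm test})\mid \mathbf D_n\big).$$
A *marginal* guarantee bounds the mean of this random variable. A *training-conditional* guarantee bounds its upper tail (Vovk, 2012; Bian and Barber, 2023).

Under *covariate shift*, the data have law $P$ and the test point has a law $Q$ with a different covariate marginal. Tibshirani et al. (2019) restored the marginal guarantee by weighting the data with $dQ/dP$. The main theorem of Pournaderi and Xiang (2026, Theorem 1) is the training-conditional counterpart. If $dQ/dP\le B$ and $m$ points are used for calibration, then
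$$\mathbb P\left(P_e^{\rm split}(\mathbf D_n)>\alpha+\Big(\sqrt{2B\log(4/\delta)}+2C\Big)\sqrt{\frac Bm}\right)\le\delta, \tag{1}$$
where $C$ is a universal constant.

The marginal guarantee rests on a deterministic count: the sample points that fall in the sample's own weighted upper $\alpha$-tail carry at most an $\alpha$-fraction of the weight. In this paper we show that the same count proves (1). Enlarge the rejection region by allowing extra weight $jB$ in the tail, and let $p_j$ be the probability that the enlarged region has $Q$-measure above $t$. Adding one sample point and counting gives
$$t\,p_{j-1}\le\Big(\alpha+\frac{jB}{m+1}\Big)p_j .$$
The product of these inequalities is the tail bound.

The complete proof of (1) is in Appendices A and B. It uses only Fubini's theorem and $1-x\le e^{-x}$. Appendix C treats jackknife+ and full conformal prediction.

## 2 Background and Related Work

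### 2.1 Split conformal under distribution shift

Let $Z_1,\dots,Z_n$ be i.i.d. from $P=P_X\times P_{Y|X}$, and let $Z_{\rm test}\sim Q=Q_X\times P_{Y|X}$ be independent of them. Throughout, all maps are measurable, $Q\ll P$, and
$$v:=dQ/dP\le B .$$
Since $\int v\,dP=1$, we have $B\ge1$. The ratio $v$ depends on $z=(x,y)$ only through $x$. We write $v_i=v(Z_i)$ and ignore test points with $v(x)=0$, which form a $Q$-null set.

For real numbers $(a_i)_{i\in\mathcal I}$, the weighted quantile of Tibshirani et al. (2019) is
$$q_x(a_i:i\in\mathcal I):=\inf\Big\{u\in\mathbb R:\ \sum_{i\in\mathcal I}v_i\mathbf 1\{a_i\le u\}\ge(1-\alpha)\Big(v(x)+\sum_{i\in\mathcal I}v_i\Big)\Big\},$$
with $\inf\emptyset=\infty$. If $u$ exceeds this quantile, the indices with $a_i<u$ have weight at least $(1-\alpha)\sum_iv_i$. Therefore
$$u>q_x(a_i:i\in\mathcal I)\quad\Longrightarrow\quad\sum_{i\in\mathcal I}v_i\big(\mathbf 1\{a_i\ge u\}-\alpha\big)\le0. \tag{2}$$

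The split method sets aside a calibration set $\mathcal I\subset[n]$ of size $m$, fits a real-valued score $s$ on the other points, and outputs
$$\hat C^{\rm split}_\alpha(x)=\{y:\ s(x,y)\le q_x(s(Z_i):i\in\mathcal I)\}.$$

### 2.2 Full conformal and jackknife+

Here the response is real, and $\hat\mu_D$ is the predictor fitted on a tuple $D$. Let $\hat\mu_{(x,y)}$ be fitted on $\mathbf D_n$ with $(x,y)$ appended. Let $\hat\mu^{-i}$ be fitted on $\mathbf D_n$ with $Z_i$ deleted, and put $R_i=|Y_i-\hat\mu^{-i}(X_i)|$. For an inflation $\gamma\ge0$, define
$$\hat C^{{\rm full},\gamma}_\alpha(x)=\big\{y:\ |y-\hat\mu_{(x,y)}(x)|\le q_x\big(|Y_i-\hat\mu_{(x,y)}(X_i)|:i\in[n]\big)+\gamma\big\},$$
$$\hat C^{{\rm J+},\gamma}_\alpha(x)=\big[-q_x\big(R_i-\hat\mu^{-i}(x):i\in[n]\big)-\gamma,\ \ q_x\big(R_i+\hat\mu^{-i}(x):i\in[n]\big)+\gamma\big].$$
We omit $\gamma$ when it is zero. The sets are then weighted full conformal (Tibshirani et al., 2019) and weighted jackknife+ (Barber et al., 2021; Prinster et al., 2022). The lower-endpoint convention of Pournaderi and Xiang gives an interval containing this one, so our bounds apply to it too.

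### 2.3 Earlier proofs and related ideas

Pournaderi and Xiang (2026) derive (1) from a weighted Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. They construct brackets, invoke a bracketing-entropy maximal inequality, and then apply the inequalities of McDiarmid and Hoeffding.

The closest work, and the simplest earlier proof we know, is Pournaderi (2026). Following the unweighted argument of Vovk (2012) and Duchi (2025), it observes that under-coverage forces the empirical threshold below a fixed population quantile. This event is a deviation of a single i.i.d. sum, to which Hoeffding's or Bernstein's inequality applies. In (2) we discard the test weight, as both papers do, and clear the denominator, as the second does.

The ingredients of our argument have precedents. The count (6) below is a version of the standard lemma behind weighted p-values (Harrison, 2012; Tibshirani et al., 2019). Multiplying inequalities between neighbouring tail probabilities is the method of Arratia and Baxendale (2015, Section 2) for bounded size-bias couplings. Steinke and Ullman (2017) derive tail bounds from stability in place of moment generating functions. Liang and Barber (2023) use auxiliary points and inflation to analyze stable algorithms. None of these results is invoked in our proofs.

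## 3 Conditional Coverage Guarantees

For $\delta\in(0,1)$, write
$$\eta_N(\delta):=\sqrt{\frac{2B\log(e/\delta)}{N+1}} .$$

### 3.1 Split conformal

The first result places no condition on the training algorithm or on the law of the score. In particular, ties are allowed.

**Theorem 1.** *Suppose $Q\ll P$ and $dQ/dP\le B$, and let the calibration set have $m$ points. For every $\eta>0$,*
$$\mathbb P\big(P_e^{\rm split}(\mathbf D_n)>\alpha+\eta\big)\le\exp\Big(1-\frac{(m+1)\eta^2}{2B(\alpha+\eta)}\Big). \tag{3}$$
*Moreover, for every $\delta\in(0,1)$,*
$$\mathbb P\big(P_e^{\rm split}(\mathbf D_n)>\alpha+\eta_m(\delta)\big)\le\delta. \tag{4}$$

Because $B\ge1$ and $e<4$, we have $\eta_m(\delta)\le\sqrt{2B\log(4/\delta)}\sqrt{B/m}$. Hence (4) implies (1) for every $C\ge0$; the case $\delta\ge1$ is trivial. It also reduces the factor $B$ in the leading term of (1) to $\sqrt B$.

### 3.2 Full conformal and jackknife+

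We use the assumptions of Pournaderi and Xiang (2026), at the sample sizes $N$ that appear in the bounds.

**Assumption 1 (Uniform stability).** Deleting any entry from any tuple $D$ of length $N$ changes $\hat\mu_D$ by at most $c_N/2$ in supremum norm.

**Assumption 2 (Bi-Lipschitz continuity).** We have $\hat\mu_D=\mu_{T(D)}$ with $T(D)\in\mathbb R^p$, and there are $0<\kappa_1\le\kappa_2<\infty$ such that
$$\kappa_1\|\beta-\beta'\|_\infty\le\|\mu_\beta-\mu_{\beta'}\|_\infty\le\kappa_2\|\beta-\beta'\|_\infty .$$

**Assumption 3 (Bounded density).** With $\bar\beta_N=\mathbb E\,T(Z_1,\dots,Z_N)$, the residual $|Y-\mu_{\bar\beta_N}(X)|$ has a density bounded by $L_{Q,N}$ when $(X,Y)\sim Q$.

Their shorthands are
$$A(n,p,\epsilon)=\frac{2\kappa_2c_{n-1}}{\kappa_1}\Big(1+\sqrt{\tfrac n2\log\tfrac{2p}\epsilon}\Big),\qquad E(n,p,\epsilon)=c_{n+1}+\frac{\kappa_2c_n}{\kappa_1}\sqrt{2n\log\tfrac{2p}\epsilon}.$$

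**Theorem 2 (Jackknife+ and full conformal under covariate shift).** *Under Assumptions 1–3, for $\epsilon,\delta\in(0,1)$,*
$$\mathbb P\big(P_e^{\rm J+}(\mathbf D_n)>\alpha+\eta_n(\delta)+L_{Q,n-1}A(n,p,\epsilon)\big)\le\epsilon+\delta,$$
$$\mathbb P\big(P_e^{\rm full}(\mathbf D_n)>\alpha+\eta_n(\delta)+L_{Q,n}E(n,p,\epsilon)\big)\le\epsilon+\delta.$$

By the comparison made after Theorem 1, this implies their Theorems 4 and 6. If a small inflation is allowed, Assumptions 2 and 3 can be dropped.

**Theorem 3 (Uniform stability alone).** *Under Assumption 1, let $c=\max(c_n,c_{n+1})$, $\delta\in(0,1)$, and*
$$\gamma\ge2c\sqrt{2(n+1)\log(e/\delta)/B}.$$
*Then each of $\hat C_\alpha^{{\rm J+},\gamma}$ and $\hat C_\alpha^{{\rm full},\gamma}$ satisfies*
$$\mathbb P\big(P_e(\mathbf D_n)>\alpha+\eta_n(\delta)\big)\le\delta .$$

## 4 Discussion

**Comparison with the fixed-quantile proof.** The proof of Pournaderi (2026) is also short on the page, but it is a reduction. Its exponential decay comes from Hoeffding's inequality, and so from a bound on a moment generating function followed by a Chernoff optimization. To reach the scale $\sqrt{B/m}$, it further needs a second-moment computation and Bernstein's inequality.

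Our proof is simpler in that no such theorem lies behind it. Appendix A contains the whole derivation of the exponential decay, and it reaches the scale $\sqrt{B/m}$ without computing a variance. It never introduces the distribution function of the score or its inverse. Since it uses no fixed threshold, it also works for scores fitted on the calibration data, which is how Theorem 3 is proved.

We do not claim a sharper split conformal bound than that paper. Its bounds include the factor $1-\alpha$ in the variance and adapt to the law of $v$, and ours do neither. We also do not treat the variants for unbounded likelihood ratios given in the two earlier papers.

**Comparison with earlier stability bounds.** For ridge regression, where $c_n=O(1/n)$, Pournaderi and Xiang (2026, Section 4) contrast their dimension-dependent rate $n^{-1/2}$ with a dimension-free rate $n^{-1/5}$ for inflated sets, derived from Liang and Barber (2023). When $c_n=O(1/n)$ and $B$ is fixed, Theorem 3 makes both the inflation and the excess miscoverage $O(\sqrt{\log(e/\delta)/n})$. It needs no parametrization of the predictor.

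If $Y$ given $X$ has a density bounded by $L$, the inflation of jackknife+ can be removed at an additional cost of $2\gamma L$ in miscoverage. As in Liang and Barber (2023, Theorem 3.3), the reason is that inflation adds at most $2\gamma$ to the length of the interval.

## 5 Conclusion

The count that gives marginal validity of weighted conformal prediction also gives its training-conditional validity. The one additional fact needed is that a single observation has a bounded effect on the rejection region. A bounded likelihood ratio ensures this for the split method. Combined with uniform stability, it does so for inflated jackknife+ and full conformal prediction.

## A Technical Lemma: A Leave-One-Out Count

Fix a score $s$. For a tuple $D$ and an integer $j\ge0$, define
$$G_D(u):=\sum_{z\in D}v(z)\big(\mathbf 1\{s(z)\ge u\}-\alpha\big),\qquad M_j(D):=\{z:\ G_D(s(z))\le jB\},$$
where the sum counts repeated entries with multiplicity.

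**Lemma 1.** *If $D\sim P^N$ and $\eta>0$, then*
$$\mathbb P\big(Q(M_0(D))>\alpha+\eta\big)\le\exp\Big(1-\frac{(N+1)\eta^2}{2B(\alpha+\eta)}\Big).$$
*For $\eta=\eta_N(\delta)$, the probability is at most $\delta$.*

**Proof:** Put $t=\alpha+\eta$, $h=B/(N+1)$, $k=\lfloor\eta/h\rfloor$, and $p_j=\mathbb P(Q(M_j(D))>t)$. Draw $D^+=(Z_1,\dots,Z_{N+1})\sim P^{N+1}$, and let $D_i$ be $D^+$ with $Z_i$ deleted. Fix $1\le j\le k$ and set
$$M:=\{z:\ G_{D^+}(s(z))\le(j-\alpha)B\}.$$
Each term of $G_{D^+}$ lies in $[-\alpha B,(1-\alpha)B]$, so
$$M_{j-1}(D_i)\subseteq M\subseteq M_j(D_i)\quad\text{for every } i. \tag{5}$$
We also have the count
$$\sum_{i=1}^{N+1}v_i\big(\mathbf 1\{Z_i\in M\}-\alpha\big)\le jB. \tag{6}$$
This is clear if $M$ contains no sample point. Otherwise, let $z^*$ be a sample point in $M$ of lowest score. The left side is then at most $G_{D^+}(s(z^*))\le jB$.

Move the $\alpha$-terms of (6) to the right, multiply by $\mathbf 1\{Q(M)>t\}$, and use (5) on each side:
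$$\sum_{i=1}^{N+1}v_i\,\mathbf 1\{Z_i\in M_{j-1}(D_i)\}\,\mathbf 1\{Q(M_{j-1}(D_i))>t\}\ \le\ \sum_{i=1}^{N+1}(\alpha v_i+jh)\,\mathbf 1\{Q(M_j(D_i))>t\}.$$
Now take expectations. The point $Z_i$ is independent of $D_i\sim P^N$, and $\int_Sv\,dP=Q(S)$ for every measurable $S$. So each term on the left has mean at least $t\,p_{j-1}$, and each term on the right has mean $(\alpha+jh)p_j$. Thus
$$t\,p_{j-1}\le(\alpha+jh)\,p_j .$$

Since $(\alpha+jh)/t=1-(\eta-jh)/t\le e^{-(\eta-jh)/t}$ and $p_k\le1$, iteration gives
$$p_0\le\exp\Big(-\frac1t\sum_{j=1}^k(\eta-jh)\Big)\le\exp\Big(1-\frac{\eta^2}{2ht}\Big).$$
The last step uses $\sum_{j=0}^k(\eta-jh)\ge\int_0^{\eta/h}(\eta-uh)\,du=\eta^2/(2h)$, where the term $j=0$ equals $\eta\le t$.

Finally, take $\eta=\eta_N(\delta)$, so that $\eta^2/(2h)=\log(e/\delta)$. If $t\le1$, the bound is at most $\delta$. If $t>1$, then $p_0=0$. ∎

## B Proof of Theorem 1

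Condition on the points used to fit $s$. The score is then fixed, and the calibration tuple $D$ has law $P^m$. By (2), every pair $(x,y)$ with $y\notin\hat C^{\rm split}_\alpha(x)$ lies in $M_0(D)$. Hence $P_e^{\rm split}(\mathbf D_n)\le Q(M_0(D))$. Lemma 1 gives (3) and (4) conditionally, and therefore unconditionally. ∎

## C Proofs for Jackknife+ and Full Conformal

Write $s(z;\mu)=|y-\mu(x)|$. For a test pair $z=(x,y)$, let $\mu_i=\hat\mu^{-i}$ for jackknife+ and $\mu_i=\hat\mu_{(x,y)}$ for full conformal.

**Lemma 2.** *For either method, suppose that the $\gamma$-inflated set at $x$ misses $y$, and that $\max_i\|\mu_i-\mu\|_\infty\le r$ for some predictor $\mu$. Then*
$$\sum_{i=1}^nv_i\big(\mathbf 1\{s(Z_i;\mu)\ge s(z;\mu)+2r-\gamma\}-\alpha\big)\le0 .$$

**Proof:** We first show that
$$\sum_{i=1}^nv_i\big(\mathbf 1\{s(Z_i;\mu_i)\ge s(z;\mu_i)-\gamma\}-\alpha\big)\le0. \tag{7}$$
For full conformal, this is (2). For jackknife+, there is a sign $\sigma\in\{-1,1\}$ with
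$$\sigma y-\gamma>q_x\big(R_i+\sigma\mu_i(x):i\in[n]\big).$$
Since $R_i\ge|y-\mu_i(x)|-\gamma$ implies $R_i+\sigma\mu_i(x)\ge\sigma y-\gamma$, inequality (7) again follows from (2).

Replacing $\mu_i$ by $\mu$ moves each score by at most $r$. So each indicator in the lemma is at most the corresponding indicator in (7). ∎

### C.1 Proof of Theorem 2

As in Pournaderi and Xiang (2026), we compare with the deterministic predictor $\mu_{\bar\beta_N}$. Lemma 1 takes the place of their weighted DKW inequality.

The comparison uses the inequality of McDiarmid (1989), which is needed only for this theorem. It states that if $f$ is a function of $N$ independent variables and changes by at most $b$ when one of them is replaced, then $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-2u^2/(Nb^2)}$.

Let $N=n-1$ for jackknife+ and $N=n$ for full conformal. By Assumptions 1 and 2, each coordinate of $T(Z_1,\dots,Z_N)$ meets McDiarmid's condition with $b=c_N/\kappa_1$. A union bound over the coordinates shows that, with probability at least $1-\epsilon$,
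$$\|\hat\mu_{\mathbf D_N}-\mu_{\bar\beta_N}\|_\infty\le\frac{\kappa_2c_N}{\kappa_1}\sqrt{\tfrac n2\log\tfrac{2p}\epsilon}. \tag{8}$$
For full conformal, $\|\mu_i-\hat\mu_{\mathbf D_n}\|_\infty\le c_{n+1}/2$. For jackknife+, $\|\mu_i-\hat\mu_{\mathbf D_{n-1}}\|_\infty\le c_{n-1}\le\kappa_2c_{n-1}/\kappa_1$. Indeed, for $i<n$ both predictors are within $c_{n-1}/2$ of the fit that omits $Z_i$ and $Z_n$, and for $i=n$ they coincide.

On the event (8), Lemma 2 therefore applies with $\mu=\mu_{\bar\beta_N}$ and $\gamma=0$, where $2r=A(n,p,\epsilon)$ for jackknife+ and $2r=E(n,p,\epsilon)$ for full conformal. Take the fixed score $s=s(\cdot\,;\mu_{\bar\beta_N})$. Since $G_{\mathbf D_n}$ is nonincreasing, $H=\{u:G_{\mathbf D_n}(u)\le0\}$ is an upper half-line or all of $\mathbb R$. Lemma 2 and Assumption 3 give, on the event (8),
$$P_e(\mathbf D_n)\le Q(s+2r\in H)\le Q(s\in H)+2rL_{Q,N}=Q(M_0(\mathbf D_n))+2rL_{Q,N}.$$
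By Lemma 1, $Q(M_0(\mathbf D_n))\le\alpha+\eta_n(\delta)$ with probability at least $1-\delta$. A union bound completes the proof. ∎

### C.2 Proof of Theorem 3

We repeat the proof of Lemma 1 with $N=n$ and $\eta=\eta_n(\delta)$, keeping the notation $h,k,D^+,D_i$. The hypothesis on $\gamma$ says that $\gamma\ge2c\eta/h$, so $\gamma\ge2ck$.

The score now depends on the tuple. Put $s_D=s(\cdot\,;\hat\mu_D)$, define $G_D$ using $s_D$, and set
$$M_j(D):=\big\{z:\ G_D\big(s_D(z)+(2j+1)c-\gamma\big)\le jB\big\}.$$
Lemma 2 with $\mu=\hat\mu_{\mathbf D_n}$ and $r=c/2$ gives $P_e(\mathbf D_n)\le Q(M_0(\mathbf D_n))$ for both methods.

For $1\le j\le k$, let
$$M:=\big\{z:\ G_{D^+}\big(s_{D^+}(z)+2jc-\gamma\big)\le(j-\alpha)B\big\}.$$
By Assumption 1, $\|s_{D_i}-s_{D^+}\|_\infty\le c/2$. Hence, for all $z$ and $z'$,
$$\begin{aligned}
\mathbf 1\{s_{D_i}(z')-s_{D_i}(z)\ge(2j+1)c-\gamma\}&\le\mathbf 1\{s_{D^+}(z')-s_{D^+}(z)\ge2jc-\gamma\}\\
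&\le\mathbf 1\{s_{D_i}(z')-s_{D_i}(z)\ge(2j-1)c-\gamma\}.
\end{aligned}$$
Subtract $\alpha$, multiply by $v(z')$, and sum over $z'\in D_i$. The one remaining term of $G_{D^+}$ lies in $[-\alpha B,(1-\alpha)B]$, so (5) holds.

The count (6) is again clear if $M$ contains no sample point. Otherwise, let $z^*$ minimize $s_{D^+}$ among the sample points in $M$. Since $2jc-\gamma\le0$ and $G_{D^+}$ is nonincreasing, the left side of (6) is at most
$$G_{D^+}\big(s_{D^+}(z^*)\big)\le G_{D^+}\big(s_{D^+}(z^*)+2jc-\gamma\big)\le jB .$$

The rest of the proof of Lemma 1 uses only (5), (6), and the independence of $Z_i$ from $D_i\sim P^n$. It gives $\mathbb P\big(Q(M_0(\mathbf D_n))>\alpha+\eta_n(\delta)\big)\le\delta$. ∎
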